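# Noise and Drift Add Up: Minimax Regret between Stochastic and Adversarial Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The Stochastically Extended Adversarial (SEA) model interpolates between stochastic and adversarial online convex optimization. Its known regret bounds, including the static and dynamic bounds of Chen et al. (2023), add the variance of the noise to the drift of the expected losses. They therefore charge noise as if an adversary had chosen it. We prove that the minimax regret is instead the sum of the regret forced by the noise alone and the regret forced by the drift alone, up to universal constants and an additive smoothness term. This holds for every compact convex domain, every class of comparator sequences and every symmetric law that dominates the noise. It extends to strongly convex losses for convex classes, once the drift budget exceeds a threshold that does not involve the horizon. The upper bound is attained by a form of optimistic mirror descent that uses one gradient per round and splits it between two learners. On the Euclidean ball, the noise term can be smaller by a factor $\sqrt{d/\log T}$ than any bound based on the variance of the noise, in any norm. For convex losses and sub-Gaussian noise, the path length and the drift need not be known, while knowledge of the dominating law cannot be dropped.

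## 1 Introduction

In online convex optimization (OCO), a learner repeatedly picks a point of a convex set and then suffers a convex loss. The classical theories take the losses to be either arbitrary or independent and identically distributed. An intermediate theory should tell us what a learner pays for randomness, what it pays for adversarial change, and whether it pays extra for facing both at once. This paper answers these questions for the SEA model.

### 1.1 The Stochastically Extended Adversarial Model

In round $t\in[T]$ of the SEA model (Sachs et al., 2022), the learner picks $x_t\in\mathcal X\subset\mathbb R^d$. Nature then picks a distribution $\mathfrak D_t$, which may depend on the past. A loss $f_t\sim\mathfrak D_t$ is drawn, and the learner observes $g_t=\nabla f_t(x_t)$. Write $F_t=\mathbb E_{f\sim\mathfrak D_t}f$ and $F_0=0$. The usual measures of noise and drift are

$$\sigma^2_{1:T}=\mathbb E\sum_{t=1}^T\sup_{x\in\mathcal X}\mathbb E_{f\sim\mathfrak D_t}\|\nabla f(x)-\nabla F_t(x)\|^2,\qquad \Sigma^2_{1:T}=\mathbb E\sum_{t=1}^T\Sigma_t^2,$$

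where $\Sigma_t=\sup_{x\in\mathcal X}\|\nabla F_t(x)-\nabla F_{t-1}(x)\|$ and $\|\cdot\|$ is Euclidean. The regret against $u=(u_1,\dots,u_T)$ is

$$\mathrm{Reg}(u)=\sum_{t=1}^T f_t(x_t)-f_t(u_t).$$

Constant sequences give static regret. Sequences of bounded path length $\sum_{t\ge2}\|u_t-u_{t-1}\|$ give dynamic regret.

### 1.2 Existing Results

For convex losses with smooth expectations, Sachs et al. (2022) proved static regret $O(\sqrt{\sigma^2_{1:T}+\Sigma^2_{1:T}})$. Chen et al. (2023) obtained this bound with optimistic online mirror descent (OMD), assuming convexity only of $F_t$. They also gave logarithmic bounds under curvature, and the dynamic bound

$$O\Big(\sqrt{(1+P)(\sigma^2_{1:T}+\Sigma^2_{1:T})}+P\Big)$$

for path length $P$.

These proofs bound the regret through $\sum_t\|g_t-g_{t-1}\|^2$ and then take expectations. Noise and drift thus enter in the same way. The matching lower bounds allow all of the noise to lie along one direction. They do not address noise that is spread over many directions, which may be much cheaper.

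Exploiting such noise is difficult because the learner never observes noise and drift separately. In high dimension, the noise in a single gradient can be far longer than a drift that matters more for the regret.

### 1.3 Our Contributions

We describe the noise by a law $\nu$ that dominates it in the convex order, and the comparators by a class $\mathcal U\subseteq\mathcal X^T$.

- **A reduction.** Any online linear learner with a second-order regret bound yields a SEA learner that pays this bound on the drift only. The noise costs a separate term $\mathcal S$, which for convex losses is $\mathbb E\max_{u\in\mathcal U}\sum_t\langle Z_t,u_t\rangle$ with $Z_t$ i.i.d. from $\nu$ (Theorem 1).
- **The minimax regret.** With drift budget $V$, the minimax regret is of order $\mathcal S+\mathcal A(V)$, up to an additive smoothness term. Here $\mathcal A(V)$ is the complexity of the noiseless problem (Theorem 2).
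- **Explicit rates.** For Gaussian $\nu$, we express $\mathcal S$ through local widths of the domain, both for dynamic regret (Theorem 3) and for strongly convex losses (Theorem 4).

**Extension to unknown parameters.** For convex losses and Gaussian $\nu$, one algorithm attains the dynamic bound without knowing the path length or the drift, and with no logarithmic overhead (Theorem 5). No algorithm can also adapt to $\nu$ at constant cost (Theorem 7).

**Extension to oblivious comparators.** Our upper bounds cover comparators chosen in hindsight. For Gaussian $\nu$, the noise term remains necessary when the comparator is fixed before the game (Theorem 6).

**Organization.** Section 2 discusses earlier work. Section 3 contains the algorithm, the main theorems and their proofs. Section 4 gives the extensions, Section 5 the examples, and Section 6 the questions left open.

## 2 Related Work

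### 2.1 Adversarial Online Convex Optimization

Zinkevich (2003) analyzed online gradient descent (OGD) for static and dynamic regret. Gradient-variation bounds and optimism are due to Chiang et al. (2012) and Rakhlin and Sridharan (2013). Zhao et al. (2021) extended them to dynamic regret, using correction terms that penalize movement. We use a correction of this kind.

Martingale formulas for minimax regret go back to Abernethy et al. (2009), and quadratic offsets appear in Rakhlin and Sridharan (2014). Our Lemma 4 is a version of the passage from martingale inequalities to algorithms (Rakhlin and Sridharan, 2017; Foster et al., 2018). Our noise potential is a random playout (Rakhlin et al., 2012), and is related to the smoothing analyses of Abernethy et al. (2014) and Terenin and Negrea (2025). Alternating between copies of a learner is a device from delayed prediction (Weinberger and Ordentlich, 2002).

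### 2.2 Stochastic Convex Optimization

In several function classes, the stochastic oracle complexity is the sum of a deterministic term and a statistical term (Lan, 2012; Foster et al., 2019). Theorem 2 is an online statement of this type.

Levy and Duchi (2019) study how the shape of the domain affects gradient methods. Gaussian widths appear in the analysis of noisy mirror descent by Talwar et al. (2014). Mourtada (2023) characterizes Gaussian sequence prediction through local widths and covering numbers.

### 2.3 Intermediate Setting

Rakhlin et al. (2011) bound the value of games against constrained and smoothed adversaries by distribution-dependent sequential complexities. In the SEA model, later work treats acceleration and dynamic regret (Sachs et al., 2023), unknown curvature (Zhao et al., 2025), unbounded domains (Zhao et al., 2026) and interval regret (Xie et al., 2026). To our knowledge, these SEA bounds all measure the noise through its norm. Section 5.2 shows that no such measure determines the minimax regret.

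## 3 Optimistic Mirror Descent with Gradient Splitting

We state the assumptions, the algorithm and the guarantees, and then give the proofs. Throughout, $q(x)=\frac12\|x\|^2$, and $c,C$ denote positive universal constants.

### 3.1 Assumptions

Let $\mathcal F_t$ contain everything up to and including the choice of $\mathfrak D_t$, and let $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$.

**Assumption 1 (domain and comparators).** $\mathcal X$ is compact and convex, contains $0$, and has diameter $D>0$. The class $\mathcal U\subseteq\mathcal X^T$ is nonempty and compact, and its members have path length at most $P$. We put $R^2=D^2+2DP$.

**Assumption 2 (smoothness of expected functions).** Each $\nabla F_t$ is $L$-Lipschitz on $\mathcal X$.

**Assumption 3 (curvature).** For some $\lambda\in[0,L]$, either (a) each $f_t$ is $\lambda$-strongly convex, or (b) each $F_t$ is. If $\lambda>0$, then $\mathcal U$ is convex.

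**Assumption 4 (noise).** The learner knows a symmetric law $\nu$ with finite first moment. We have $g_t=\nabla F_t(x_t)+\xi_t+\zeta_t$, where $\xi_t,\zeta_t$ are $\mathcal F_{t+1}$-measurable, $\mathbb E_t\zeta_t=0$, and

$$\mathbb E_tH(\xi_t)\le\mathbb E_{Z\sim\nu}H(Z)\quad\text{for every convex }H.$$

The letters $Z,Z',Z_1,\dots,Z_T$ denote independent samples from $\nu$. We count the residual noise $\zeta_t$ together with the drift, and put

$$V_t=\mathbb E\big[\Sigma_t^2+\|\zeta_t\|^2\big],$$

which we assume finite. Nature has *budget* $V$ if $\sum_tV_t\le V$.

**Remark 1.** The choice $\nu=\delta_0$ gives the usual SEA model, with budget $\sigma^2_{1:T}+\Sigma^2_{1:T}$. Gaussian $\nu$ covers all sub-Gaussian noise. Indeed, suppose $X$ is centered and $\mathbb P(|\langle v,X\rangle|>s)\le2e^{-s^2/2}$ for all unit $v$ and all $s\ge0$. Then $X$ is dominated in the convex order by a universal multiple of a standard Gaussian vector (van Handel, 2025, Theorem 1.1). Linear maps preserve this order. The assumption also allows infinite variance, and the law of $\xi_t$ may depend on $x_t$ and on the past. ◁

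Our upper bounds control

$$\overline{\mathrm{Reg}}(\mathcal U)=\mathbb E\max_{u\in\mathcal U}\sum_{t=1}^T\big[\langle g_t,x_t-u_t\rangle-\lambda q(x_t-u_t)\big].$$

Under Assumption 3(a), this bounds $\mathbb E\max_{u\in\mathcal U}\mathrm{Reg}(u)$. Under 3(b), it bounds $\mathbb E\,\mathrm{Reg}(u)$ for every *oblivious*, that is $\mathcal F_1$-measurable, $u\in\mathcal U$. The latter follows from $\mathbb E_tg_t=\nabla F_t(x_t)$, as in Chen et al. (2023).

### 3.2 Algorithm

Put $\kappa=\lambda/4$ and fix step sizes $\eta_1\ge\dots\ge\eta_T>0$. The algorithm combines a learner for the drift with a potential for the noise.

**The base learner.** It outputs $\hat x_t\in\mathcal X$ and then receives a vector $\beta_t$. We require that, for all inputs and all $u\in\mathcal U$,

$$\sum_t\big[\langle\beta_t,u_t-\hat x_t\rangle-\kappa q(u_t-\hat x_t)\big]\le\Omega+\sum_t\eta_tq(\beta_t).\tag{1}$$

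By the standard analysis, OGD with update $\hat x_{t+1}=\Pi_{\mathcal X}[\hat x_t+\eta_t\beta_t]$ satisfies (1) with $\Omega=R^2/(2\eta_T)$.

**The noise potential.** Define

$$\Phi_T(a_{1:T})=\max_{u\in\mathcal U}\sum_t\big[\langle a_t,u_t\rangle-\kappa q(u_t)\big],$$

$$\Phi_{t-1}(a_{1:t-1})=\max_{v\in\mathcal X}\big[\mathbb E\,\Phi_t(a_{1:t-1},\kappa v+4Z)-\kappa q(v)\big].\tag{2}$$

For $\lambda=0$, this simply fills the future rounds with fresh noise.

**The splitter.** A splitter holds a base learner and a list $a_1,\dots,a_{t-1}$. In round $t$ it forms $\phi_t(a)=\Phi_t(a_{1:t-1},a)-\Phi_{t-1}(a_{1:t-1})$ and

$$h_t(w)=\min_{\beta\in\mathbb R^d}\big\{\phi_t(w-\kappa\hat x_t-\beta)+\langle\beta,\hat x_t\rangle+\eta_tq(\beta)\big\}+\kappa q(\hat x_t).\tag{3}$$

On input $w_t$, it sends the minimizer $\beta_t$ to the base learner and appends $a_t=w_t-\kappa\hat x_t-\beta_t$ to its list. It thus divides the input in the cheapest way, without trying to identify the true noise.

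> **Algorithm 1.** Create two splitters. One is *active* in odd rounds, the other in even rounds. Set $x_0=y_0=0$. For $t=1,\dots,T$:
>
> 1. Let $h_t$ be the function (3) of the active splitter, and let $\bar h_t(w)=\mathbb E_Zh_t(w+2Z)$.
> 2. Play $x_t=\nabla\bar h_t(y_{t-1})$ and observe $g_t$.
> 3. Set $y_t=2\kappa x_t-g_t-L(x_t-x_{t-1})$.
> 4. Give $y_t$ to the active splitter and $2\kappa x_t$ to the other one.

**Remark 2.** By convex duality,

$$\nabla h_t(w)=\arg\max_{x\in\mathcal X}\big\{\langle w-\kappa\hat x_t,x\rangle-\phi_t^*(x)-q(x-\hat x_t)/\eta_t\big\}.$$

With OGD as the base learner, Algorithm 1 is therefore optimistic OMD with an extra regularizer $\phi_t^*$ and a perturbed hint. The alternation ensures that $h_t$ is determined before the noise in the hint $y_{t-1}$ is drawn. This avoids the kind of dependence discussed in Remark 7 of Chen et al. (2023). ◁

### 3.3 The Minimax Regret

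For a martingale difference sequence $Y=(Y_1,\dots,Y_T)$, let

$$\mathcal C_\lambda(Y)=\sup_v\ \mathbb E\max_{u\in\mathcal U}\sum_t\big[\langle Y_t,u_t\rangle-\lambda q(u_t-v_t)\big],$$

where $v_t\in\mathcal X$ is a function of $Y_{1:t-1}$. The *stochastic* and *adversarial complexities* are

$$\mathcal S=\mathcal C_\lambda(Z_{1:T}),\qquad\mathcal A(V)=\sup\Big\{\mathcal C_\lambda(\delta):\ \mathbb E\sum_t\|\delta_t\|^2\le V\Big\}.$$

The last supremum is over martingale difference sequences with finitely many values. Note that $\mathcal S$ does not depend on $V$, and $\mathcal A$ does not depend on $\nu$.

**Theorem 1.** *Under Assumptions 1–4, suppose that the base learner satisfies (1) and $54L\eta_1\le1$. Then Algorithm 1 ensures*

$$\overline{\mathrm{Reg}}(\mathcal U)\le128\,\mathcal S+2\Omega+3\sum_{t=1}^T\eta_tV_t+\tfrac12LR^2.$$

*If $\lambda=0$, the factor $128$ can be replaced by $8$.*

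Let $\mathcal R^*(\nu,V)$ be the minimax value of $\mathbb E\max_{u\in\mathcal U}\mathrm{Reg}(u)$ against natures that have budget $V$ and satisfy Assumptions 1, 2, 3(a) and 4. Our main result is the following.

**Theorem 2.** *Let $V_0=8\lambda^2R^2$. For every $V>0$ with $V\ge V_0$,*

$$\max\big\{\mathcal S,\ \tfrac18\mathcal A(V)\big\}\ \le\ \mathcal R^*(\nu,V)\ \le\ 128\,\mathcal S+32\,\mathcal A(V)+55LR^2.$$

*The lower bound holds even for learners that observe the whole function $f_t$.*

**Remark 3.** The proof shows that $\mathcal S\le\mathcal R^*(\nu,V_0)$ and $\mathcal A(V)\le8\mathcal R^*(\delta_0,V)$. Hence

$$\mathcal R^*(\nu,V)\le128\,\mathcal R^*(\nu,V_0)+256\,\mathcal R^*(\delta_0,V)+55LR^2.$$

For $\lambda=0$, the first game on the right has no drift and the second has no noise. The term $LR^2$ also appears in Theorem 7 of Chen et al. (2023). For linear losses it vanishes, and Theorem 2 is tight up to constants. ◁

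### 3.4 Convex and Smooth Functions

Let $\mathcal U_P$ be the class of all sequences in $\mathcal X$ of path length at most $P$. For Gaussian $\nu$ and $\lambda=0$, the complexity $\mathcal S$ is the Gaussian width of this class. It can be estimated from the local widths

$$\omega(r)=\mathbb E\max\{\langle Z,x\rangle:x\in\mathcal X,\ \|x\|\le r\}.$$

**Theorem 3.** *Let $\lambda=0$ and $\mathcal U=\mathcal U_P$ with $P\le D(T-1)$.*

*(a) We have $\frac14R\sqrt V\le\mathcal A(V)\le R\sqrt V$. Against budget $V$, Algorithm 1 with OGD and $\eta_t=\min\{R/\sqrt{3V},\,1/(54L)\}$ ensures*

$$\overline{\mathrm{Reg}}(\mathcal U_P)\le8\mathcal S+4R\sqrt V+55LR^2.$$

*(b) Suppose that $\nu$ is Gaussian, $\mathcal X=-\mathcal X$, $P\ge D$, and $T$ is a power of two. With $M=\max_{k\in\{1,2,4,\dots,T\}}\sqrt{kT}\,\omega(P/k)$,*

$$M/2\le\mathcal S\le CM\ln^{3/2}(2T).$$

### 3.5 Strongly Convex and Smooth Functions

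For real $n>0$, define

$$\varphi(n)=\max_{a\in\mathcal X}\ \mathbb E\max_{x\in\mathcal X}\big[\sqrt n\,\langle Z,x-a\rangle-\lambda n\,q(x-a)\big].$$

**Theorem 4.** *Let $\lambda>0$ and $\mathcal U=\mathcal U_0$. Algorithm 1 with OGD and $\eta_t=1/(54L+\lambda t/4)$ ensures*

$$\overline{\mathrm{Reg}}(\mathcal U_0)\le128\,\mathcal S+\frac{12}\lambda\sum_{t=1}^T\frac{V_t}t+55LD^2.$$

*If $\nu$ is Gaussian and $T=2^J\ge2$, then*

$$\frac1{10}\sum_{j=0}^J\varphi(2^j)\le\mathcal S\le\sum_{j=0}^J\varphi(2^j).$$

**Remark 4.** Dropping the constraint $x\in\mathcal X$ gives $\varphi(n)\le\mathbb E\|Z\|^2/(2\lambda)$. The familiar rate, variance times $\lambda^{-1}\log T$, is what results when the domain is ignored at every scale. ◁

### 3.6 Analysis

#### 3.6.1 Proof of Theorem 1

We need three lemmas. The first two require only that $\eta_t\lambda\le1$ and that $\eta_t$ is $\mathcal F_{t-1}$-measurable.

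**Lemma 1 (properties of a splitter).**

*(i) $h_t$ is convex and $\eta_t$-smooth, and its gradients lie in $\mathcal X$.*

*(ii) For every $v\in\mathcal X$, we have $h_t(2\kappa v)\le\mathbb E_Zh_t(2\kappa v+4Z)\le2\kappa q(v)$.*

*(iii) For all inputs and all $u\in\mathcal U$,*

$$\sum_t\big[\langle w_t,u_t\rangle-2\kappa q(u_t)\big]\le\Phi_0+\Omega+\sum_th_t(w_t).$$

**Proof.** (i) $\Phi_T$ is convex. Changing one of its arguments from $a'$ to $a$ raises it by at most $\max_{x\in\mathcal X}\langle a-a',x\rangle$. The recursion (2) preserves both properties, so $\phi_t$ is convex with subgradients in $\mathcal X$. Now $h_t$ is the infimal convolution of $\phi_t$ with a quadratic of Hessian $\eta_tI$. It is therefore convex and $\eta_t$-smooth, and its gradients are subgradients of $\phi_t$.

(ii) The first inequality is Jensen's. For the second, take $\beta=\kappa(v-\hat x_t)$ in (3). By (2), $\mathbb E\phi_t(\kappa v+4Z)\le\kappa q(v)$. The other terms sum to $\kappa q(v)-\kappa(1-\eta_t\kappa)q(v-\hat x_t)\le\kappa q(v)$.

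(iii) The $t$-th summand equals

$$\big[\langle a_t,u_t\rangle-\kappa q(u_t)\big]+\big[\langle\beta_t,u_t-\hat x_t\rangle-\kappa q(u_t-\hat x_t)\big]+\langle\beta_t,\hat x_t\rangle+\kappa q(\hat x_t).$$

The first brackets sum to at most $\Phi_T(a_{1:T})=\Phi_0+\sum_t\phi_t(a_t)$. Apply (1) to the second brackets and compare with (3). ∎

Write $y_t=\mu_t+e_t$, where

$$\mu_t=2\kappa x_t-\nabla F_t(x_t)-L(x_t-x_{t-1}),\qquad e_t=-\xi_t-\zeta_t.$$

Set $\mu_0=e_0=\zeta_0=0$ and $\Delta_t=\mu_t-\mu_{t-1}$. The vector $\mu_t$ is $\mathcal F_t$-measurable. The active function $h_t$ depends only on $y_{1:t-2}$ and $x_{1:t-1}$, so it is $\mathcal F_{t-1}$-measurable. Define the excess of round $t$ as

$$r_t=h_t(y_t)-\langle y_t,x_t\rangle+2\kappa q(x_t).$$

The next lemma is the main step. It shows that $\xi_t$ and $\xi_{t-1}$ do not appear in the bound on the expected excess.

**Lemma 2 (one round).** *Let $x_t^\circ=\nabla\bar h_t(\mu_{t-1})$ and*

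$$I_t=h_t(\mu_t+e_t)-\bar h_t(\mu_t)-\langle e_t,x_t\rangle,\qquad J_t=\bar h_t(2\kappa x_t^\circ+e_{t-1})-2\kappa q(x_t^\circ)-\langle e_{t-1},x_t^\circ\rangle.$$

*Then $r_t\le I_t+J_t+\frac32\eta_t\|\Delta_t\|^2$, and*

$$\mathbb E_tI_t\le\eta_t\mathbb E_t\|\zeta_t\|^2,\qquad\mathbb E_{t-1}J_t\le\eta_t\mathbb E_{t-1}\|\zeta_{t-1}\|^2.$$

**Proof.** Drop the index $t$ from $h,\bar h,\eta,x,x^\circ,\Delta$. The function $\bar h$ is convex and $\eta$-smooth on $\mathbb R^d$, and $x=\nabla\bar h(y_{t-1})$. Smoothness, co-coercivity and convexity give, respectively,

$$\begin{aligned}
\bar h(\mu_t)&\le\bar h(\mu_{t-1})+\langle x^\circ,\Delta\rangle+\tfrac\eta2\|\Delta\|^2,\\
\bar h(\mu_{t-1})&\le\bar h(y_{t-1})-\langle x^\circ,e_{t-1}\rangle-\tfrac1{2\eta}\|x-x^\circ\|^2,\\
\bar h(y_{t-1})&\le\bar h(2\kappa x^\circ+e_{t-1})+\langle x,\mu_{t-1}-2\kappa x^\circ\rangle.
\end{aligned}$$

Add the three inequalities, and then add $2\kappa q(x)-\langle\mu_t,x\rangle$ to both sides. This yields

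$$r_t-I_t\le J_t+\langle x^\circ-x,\Delta\rangle+\tfrac\eta2\|\Delta\|^2-\big(\tfrac1{2\eta}-\kappa\big)\|x-x^\circ\|^2.$$

The first claim follows from $\kappa\le\frac1{4\eta}$ and $\langle x^\circ-x,\Delta\rangle\le\frac1{4\eta}\|x-x^\circ\|^2+\eta\|\Delta\|^2$.

Next, let $H$ be convex and $\eta$-smooth, with $H$ and $b$ both $\mathcal F_s$-measurable. Then

$$H(b+e_s)\le\tfrac12H(b-2\xi_s)+\tfrac12H(b-2\zeta_s).$$

Assumption 4 and the symmetry of $\nu$ give $\mathbb E_sH(b-2\xi_s)\le\mathbb E_ZH(b+2Z)$. Smoothness gives $\mathbb E_sH(b-2\zeta_s)\le H(b)+2\eta\mathbb E_s\|\zeta_s\|^2$. Since $H(b)\le\mathbb E_ZH(b+2Z)$, we obtain

$$\mathbb E_sH(b+e_s)\le\mathbb E_ZH(b+2Z)+\eta\,\mathbb E_s\|\zeta_s\|^2.$$

Taking $s=t$, $H=h$ and $b=\mu_t$ bounds $\mathbb E_tI_t$. For $J_t$, take $s=t-1$, $H=\bar h$ and $b=2\kappa x^\circ$. By convexity and Lemma 1(ii),

$$\mathbb E_Z\bar h(b+2Z)=\mathbb E_{Z,Z'}h(b+2Z+2Z')\le\mathbb E_Zh(b+4Z)\le2\kappa q(x^\circ).\qquad∎$$

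**Lemma 3 (scaling).** *For $s\ge1$, we have $\mathcal C_{\lambda/s}(Y)\le s\,\mathcal C_\lambda(Y)$ and $\mathcal C_\lambda(sY)\le s^2\mathcal C_\lambda(Y)$. Consequently $\mathcal A(W)\le\max\{1,W/V\}\,\mathcal A(V)$.*

**Proof.** Fix $u^0\in\mathcal U$. The choice $u=v=u^0$ shows that $\mathcal C_\lambda\ge0$, which gives the first claim for $\lambda=0$. For $\lambda>0$, replace $u$ and $v$ by $u^0+(u-u^0)/s$ and $u^0+(v-u^0)/s$. As $Y$ is centered, the new objective at $\lambda$ has $1/s$ times the expectation of the old objective at $\lambda/s$. The other claims follow from $\mathcal C_\lambda(sY)=s\,\mathcal C_{\lambda/s}(Y)$. ∎

We now prove the theorem. Put $\tilde g_t=g_t+L(x_t-x_{t-1})$. The two inputs of round $t$ sum to $p_t=\lambda x_t-\tilde g_t$, and

$$\langle\tilde g_t,x_t-u_t\rangle-\lambda q(x_t-u_t)=\big[\langle p_t,u_t\rangle-\lambda q(u_t)\big]-\big[\langle p_t,x_t\rangle-\lambda q(x_t)\big].$$

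Apply Lemma 1(iii) to both splitters. In round $t$, the active one contributes $r_t$. The other contributes its value at $2\kappa x_t$ minus $2\kappa q(x_t)$, which is nonpositive by Lemma 1(ii). Thus, for all $u\in\mathcal U$,

$$\sum_t\big[\langle\tilde g_t,x_t-u_t\rangle-\lambda q(x_t-u_t)\big]\le2\Phi_0+2\Omega+\sum_tr_t.\tag{4}$$

Let $d_t=\|x_t-x_{t-1}\|$ and $d_0=0$. The correction term satisfies

$$\sum_t\langle x_t-x_{t-1},x_t-u_t\rangle=\sum_t\big[\tfrac12d_t^2+q(x_t-u_t)-q(x_{t-1}-u_t)\big]\ge\tfrac12\sum_td_t^2-\tfrac12R^2.\tag{5}$$

Since $0\le2\kappa\le L$, Assumption 2 gives $\|\Delta_t\|\le\Sigma_t+2Ld_t+Ld_{t-1}$. Hence

$$\|\Delta_t\|^2\le2\Sigma_t^2+6L^2(2d_t^2+d_{t-1}^2).\tag{6}$$

By Lemma 2,

$$\mathbb E\sum_tr_t\le3\sum_t\eta_tV_t+27\eta_1L^2\,\mathbb E\sum_td_t^2.$$

Because $27\eta_1L^2\le L/2$, the last term is cancelled by $L$ times (5). Therefore

$$\overline{\mathrm{Reg}}(\mathcal U)\le2\Phi_0+2\Omega+3\sum_t\eta_tV_t+\tfrac12LR^2.$$

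Finally, unroll (2) along measurable maximizers, which exist by continuity and compactness. This gives $\Phi_0\le\mathcal C_{\lambda/4}(4Z_{1:T})$. By Lemma 3 the right side is at most $64\mathcal S$, and it equals $4\mathcal S$ when $\lambda=0$. ∎

#### 3.6.2 Proof of Theorem 2

We first construct a base learner for a general class.

**Lemma 4.** *For every constant step size $\eta>0$, some learner satisfies (1) with*

$$\Omega=\sup_{W\ge0}\big[4\mathcal A(W)-\eta W/2\big].$$

**Proof.** Let $\Psi_T=\Phi_T$. Given $b_{1:t-1}$, define

$$G(b)=\sup_\delta\mathbb E\big[\Psi_t(b_{1:t-1},b+\delta)-\eta q(\delta)\big],\qquad\Psi_{t-1}(b_{1:t-1})=\max_{v\in\mathcal X}\big[G(\kappa v)-\kappa q(v)\big].$$

Here $\delta$ ranges over centered random vectors with finitely many values.

The function $G$ is finite because $\Psi_t$ is Lipschitz. As in Lemma 1(i), it is convex with subgradients in $\mathcal X$. Moreover, $G-\eta q$ is the concave envelope of $\Psi_t(b_{1:t-1},\cdot)-\eta q$. So $G$ is $\eta$-smooth.

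The learner outputs a solution $\hat x_t\in\mathcal X$ of $\hat x_t=\nabla G(\kappa\hat x_t)$, which exists by Brouwer's theorem. After receiving $\beta_t$, it sets $b_t=\kappa\hat x_t+\beta_t$. Then

$$\Psi_t(b_{1:t})\le G(b_t)\le\Psi_{t-1}(b_{1:t-1})+\kappa q(\hat x_t)+\langle\beta_t,\hat x_t\rangle+\eta q(\beta_t).$$

Summing gives (1) with $\Psi_0$ in place of $\Omega$. Unrolling the recursion along near-maximizers gives

$$\Psi_0\le\sup_\delta\Big[\mathcal C_\kappa(\delta)-\eta\,\mathbb E\sum_tq(\delta_t)\Big],$$

where $\delta$ now ranges over finitely valued martingale difference sequences. Lemma 3 gives $\mathcal C_\kappa\le4\mathcal C_\lambda$. ∎

**Upper bound.** Let $\eta^*=8\mathcal A(V)/V$. We apply Theorem 1 with a constant step size.

- If $\eta^*>0$ and $54L\eta^*\le1$, use Lemma 4 with $\eta^*$. Lemma 3 gives $\Omega\le4\mathcal A(V)$, so $2\Omega+3\eta^*V\le32\mathcal A(V)$.
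- If $54L\eta^*>1$, use OGD with $\eta=1/(54L)$. Then $2\Omega=54LR^2$ and $3\eta V\le24\mathcal A(V)$.
- If $\eta^*=0$, then $\mathcal A\equiv0$. Use Lemma 4 and let $\eta\to0$.

**Lower bound.** Take a martingale difference sequence $Y$, a predictable sequence $v$, and a measurable maximizer $U\in\mathcal U$ in the definition of $\mathcal C_\lambda(Y)$. Keeping $U$, replace $v_t$ by $\mathbb E[U_t\mid Y_{1:t-1}]$. This does not decrease the expected objective. For $t\ge2$ we then have

$$\mathbb E\|v_t-v_{t-1}\|^2=\mathbb E\|v_t\|^2-\mathbb E\|v_{t-1}\|^2-2\mathbb E\langle v_{t-1},U_t-U_{t-1}\rangle.$$

Summing gives $\mathbb E\sum_{t\ge2}\|v_t-v_{t-1}\|^2\le R^2$.

Let nature play

$$f_t(x)=\lambda q(x-v_t)-\langle Y_t,x\rangle.\tag{7}$$

Every learner has $\mathbb Ef_t(x_t)\ge0$, while $-\sum_tf_t(U_t)$ is the objective. So the expected regret is at least the expected objective. It remains to check the budget in two cases.

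First let $Y=Z_{1:T}$, drawn as noise. Then $F_t=\lambda q(\cdot-v_t)$, and the budget used is at most $\lambda^2(D^2+R^2)\le V_0$. This proves the bound $\mathcal S$.

Second, let $Y=\delta$ with $\mathbb E\sum_t\|\delta_t\|^2\le V/8$. Nature draws $\delta$ in advance and takes $\mathfrak D_t$ to be the point mass at $f_t$. By orthogonality, $\mathbb E\sum_t\|\delta_t-\delta_{t-1}\|^2\le V/4$, where $\delta_0=0$. The budget used is at most $4\lambda^2R^2+V/2\le V$. This proves the bound $\mathcal A(V/8)$, which is at least $\mathcal A(V)/8$ by Lemma 3. ∎

#### 3.6.3 Proof of Theorem 3

(a) The regret bound is Theorem 1 with $\Omega=R^2/(2\eta_T)$. Running OGD on $\delta$, taking expectations in (1) and optimizing the step size gives $\mathcal A(V)\le R\sqrt V$.

For the converse, let $k=\lfloor P/D\rfloor+1\le T$. Let $\delta_1,\dots,\delta_k$ have length $\sqrt{V/k}$ and point along a diameter of $\mathcal X$, with independent random signs. Set the later terms to zero. Switching between the ends of the diameter earns $\frac D2\sqrt{kV}$ in expectation. This is at least $\frac14R\sqrt V$, since $kD^2\ge R^2/3$.

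(b) Cut $[T]$ into $k$ equal blocks. On each block, use the best point of $\mathcal X$ of norm at most $P/(2k)$. This sequence lies in $\mathcal U_P$ and earns $\sqrt{kT}\,\omega(P/2k)\ge\frac12\sqrt{kT}\,\omega(P/k)$.

For the upper bound, expand in the Haar basis:

$$\sum_t\langle Z_t,u_t\rangle=\sqrt T\langle Z_\emptyset,\bar u\rangle+\sum_{k\in\{1,2,\dots,T/2\}\text{ dyadic}}\sqrt{T/k}\sum_{|I|=T/k}\langle Z_I,c_I\rangle.$$

Here $I$ runs over dyadic intervals, the vectors $Z_\emptyset,Z_I$ are i.i.d. from $\nu$, and $\bar u$ is the mean of $u$. The vector $c_I$ is half the difference between the means of $u$ on the two halves of $I$. So $c_I\in\mathcal X$, and $\sum_I\|c_I\|\le P$ at each level.

The first term contributes at most $\sqrt T\omega(D)\le M$. At level $k$, let $N(z)=\max\{\langle z,x\rangle:x\in\mathcal X,\|x\|\le P/k\}$. Then

$$\sum_I\langle Z_I,c_I\rangle\le\sum_IN(Z_I)\big(1+k\|c_I\|/P\big)\le2k\max_IN(Z_I).$$

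As a function of a standard Gaussian vector, the seminorm $N(Z)$ has Lipschitz constant at most $\sqrt{\pi/2}\,\mathbb EN(Z)$. Gaussian concentration gives $\mathbb E\max_IN(Z_I)\le C\sqrt{\ln(2k)}\,\omega(P/k)$. Sum over the $\log_2T$ levels. ∎

#### 3.6.4 Proof of Theorem 4

We have $1/\eta_t-1/\eta_{t-1}=\kappa$ and $1/\eta_1-\kappa=54L$. So OGD satisfies (1) on $\mathcal U_0$ with $\Omega=27LD^2$, and Theorem 1 gives the regret bound.

Shrinking $x$ towards $a$ shows that $\varphi$ is nondecreasing. The definition also gives $\varphi(2n)\le\sqrt2\,\varphi(n)$. Use the blocks $B_0=\{1\}$ and $B_j=(2^{j-1},2^j]$, with lengths $n_j$ and sums $S_j=\sum_{t\in B_j}Z_t$.

**Upper bound on $\mathcal S$.** Let $U\in\mathcal X$ be the maximizer for a given $v$. Put $M_j=\mathbb E[U\mid Z_{1:2^j}]$ and $M_{-1}=\mathbb EU$. Then $\mathbb E\langle S_j,U\rangle=\mathbb E\langle S_j,M_j-M_{j-1}\rangle$.

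If $t\le n_j$, then $v_t$ depends only on the blocks before $B_j$. By orthogonality,

$$\mathbb Eq(U-v_t)\ge\sum_{j:\,n_j\ge t}\mathbb Eq(M_j-M_{j-1}).$$

The expected objective is therefore at most

$$\sum_j\mathbb E\big[\langle S_j,M_j-M_{j-1}\rangle-\lambda n_jq(M_j-M_{j-1})\big]\le\sum_j\varphi(n_j)\le\sum_j\varphi(2^j).$$

**Lower bound on $\mathcal S$.** For $1\le j\le J$, put $m_j=2^{2j-J-1}$ and $\alpha_j=\frac142^{(j-J)/2}$, so that $\sum_j\alpha_j\le1$. Let $X_j$ be the maximizer in $\varphi(m_j)$, at an optimal center, for $Z=S_j/\sqrt{n_j}$. Take $U=\sum_j\alpha_jX_j\in\mathcal X$. Let $v_t$ be the same sum with $X_j$ replaced by $\mathbb EX_j$ whenever $2^j\ge t$.

The $X_j$ are independent, so the expected objective is

$$\sum_{j=1}^J\Big[\frac{\sqrt{m_j}}4\,\mathbb E\Big\langle\frac{S_j}{\sqrt{n_j}},X_j\Big\rangle-\frac{\lambda m_j}8\,\mathbb Eq(X_j-\mathbb EX_j)\Big]\ge\frac14\sum_{j=1}^J\varphi(m_j).\tag{8}$$

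Each $2^i$ with $0\le i\le J$ equals some $m_j$ or $2m_j$. Hence $\sum_i\varphi(2^i)\le(1+\sqrt2)\sum_j\varphi(m_j)$, and $4(1+\sqrt2)<10$. ∎

## 4 Extensions: Unknown Parameters and Oblivious Comparators

In this section $\nu=N(0,\Gamma)$, where $\Gamma=0$ is allowed. We write $\mathcal S(\mathcal U)$ when the class varies.

### 4.1 Unknown Path Length and Drift

The usual step-size tuning by $\sum_t\|g_t-g_{t-1}\|^2$ would mistake noise for drift. We tune by the excesses $r_t$ instead, which the learner observes.

**Theorem 5.** *Let $\lambda=0$ and $L>0$. There is an algorithm that depends only on $\mathcal X,\Gamma,L,T$, uses one gradient per round, and ensures*

$$\overline{\mathrm{Reg}}(\mathcal U_P)\le C\Big[\mathcal S(\mathcal U_P)+\sqrt{(D^2+DP)V}+L(D^2+DP)\Big]$$

*simultaneously for all budgets $V$ and all $P\in\{0\}\cup[D,DT]$.*

### 4.2 Oblivious Comparators

The lower bound $\mathcal S$ in Theorem 2 lets the comparator fit the noise. A small amount of drift makes this unnecessary. Let $\mathcal R^{\rm obl}(\nu,V)$ be the minimax value of $\mathbb E\,\mathrm{Reg}(u)$ when nature must draw $u\in\mathcal U$ before round 1.

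**Theorem 6.** *If $V\ge V_0$, then $\mathcal R^{\rm obl}(\nu,V)\ge\mathcal A(V)/8$. Moreover:*

*(a) If $\lambda=0$, $n\in[T]$ and $V\ge3T\operatorname{tr}\Gamma/n^2$, then*

$$\mathcal R^{\rm obl}(\nu,V)\ge\mathcal S/\sqrt2-P\sqrt{n\operatorname{tr}\Gamma\,\ln(eT)}.$$

*(b) If $\lambda>0$, $\mathcal U=\mathcal U_0$, $T=2^J\ge2$ and $V\ge18\operatorname{tr}\Gamma+4\lambda^2D^2$, then $\mathcal R^{\rm obl}(\nu,V)\ge\mathcal S/14$.*

**Remark 5.** For fixed $P$ and $V>0$, the subtracted term in (a) can be made $O(T^{1/4}\sqrt{\ln T})$. In contrast, $\mathcal S(\mathcal U_P)\ge\sqrt T\,\omega(D)$. So the noise and drift terms of Theorem 3 are also optimal for oblivious comparators once $T$ is large. ◁

### 4.3 Unknown Noise Law

**Theorem 7.** *Let $\mathcal X$ be the $\ell_1$ ball in dimension $d=2^{K^2}$, and let $T$ be a sufficiently large multiple of $K$. Suppose one learner ensures*

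$$\mathbb E\,\mathrm{Reg}(u)\le\rho\,\big(\mathcal S(\mathcal U_0)+\sqrt V\big)$$

*for every fixed $u\in\mathcal U_0$, every Gaussian $\nu$, every $V$, and every nature with linear losses and budget $V$ whose noise is dominated by $\nu$. Then $\rho\ge c(\ln d)^{1/4}$.*

### 4.4 Analysis

#### 4.4.1 Proof of Theorem 5

Let $x_t$ be the point finally played, and define $y_t,\mu_t,\Delta_t$ from it as before, with $\kappa=0$. Put

$$|z|=\max_{x,x'\in\mathcal X}\langle z,x-x'\rangle,\qquad\varpi^2=\mathbb E|Z|^2,\qquad\varepsilon=LD^2,$$

$$B^2=\sum_t|y_t-y_{t-1}|^2,\qquad Q=\mathbb E\sum_t\big(\|\Delta_t\|^2+\|\zeta_t\|^2\big).$$

Assumption 4 gives $\mathbb E|e_t|^2\le2\varpi^2+2D^2\mathbb E\|\zeta_t\|^2$. Hence $\mathbb EB\le C(\varpi\sqrt T+D\sqrt Q)$.

**One path length.** Let $P_0=0$ and $P_i=2^{i-1}D$, up to the first value that is at least $DT$. Put $R_i^2=D^2+2DP_i$. Expert $i$ runs two splitters for $\mathcal U_{P_i}$ with OGD on the common inputs $y_t$, and proposes $x_t^i=\nabla\bar h_t(y_{t-1})$. With its own excesses $r_t=h_t(y_t)-\langle y_t,x_t^i\rangle$, it sets

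$$\Lambda_t=\max\Big\{\varepsilon,\ \max_{s\le t}\sum_{l\le s}r_l\Big\},\qquad\eta_t=R_i^2/\Lambda_{t-2},\qquad\Lambda_0=\Lambda_{-1}=\varepsilon.$$

These step sizes are nonincreasing and $\mathcal F_{t-1}$-measurable. Lemmas 1 and 2 apply to $x_t^i$, since for $\kappa=0$ their proofs use only the decomposition $y_t=\mu_t+e_t$. As $2\Omega=R_i^2/\eta_T\le\Lambda_T$, inequality (4) becomes

$$\max_{u\in\mathcal U_{P_i}}\sum_t\langle y_t,u_t-x_t^i\rangle\le8\mathcal S(\mathcal U_{P_i})+2\Lambda_T.\tag{9}$$

We use two bounds on $r_t$. First, $h_t\le\bar h_t$, and convexity gives $\bar h_t(y_{t-1})-\langle y_{t-1},x_t^i\rangle\le\bar h_t(0)\le0$. Hence $r_t\le|y_t-y_{t-1}|\le B$.

Second, Lemma 2 gives $r_t\le N_t+\eta_t\theta_t$, where

$$N_t=(I_t-\mathbb E_tI_t)+(J_t-\mathbb E_{t-1}J_t),\qquad\theta_t=\tfrac32\|\Delta_t\|^2+\mathbb E_t\|\zeta_t\|^2+\mathbb E_{t-1}\|\zeta_{t-1}\|^2.$$

The terms $I_t$ and $J_t$ are 1-Lipschitz for $|\cdot|$ in $e_t$ and $e_{t-1}$, respectively. Let $N^*=\max_t\big|\sum_{s\le t}N_s\big|$. Doob's inequality, applied to the two martingales, gives $\mathbb EN^*\le C(\varpi\sqrt T+D\sqrt Q)$.

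Suppose $\Lambda_T>2\varepsilon$. Let $t_1$ be the first time that the partial sum of the $r_t$ exceeds $\Lambda_T/2$, and let $t_2$ be a time at which it equals $\Lambda_T$. Use the first bound for $t\in\{t_1,t_1+1\}$. For $t_1+2\le t\le t_2$, use the second bound and $\eta_t\le2R_i^2/\Lambda_T$. This gives

$$\frac{\Lambda_T}2\le2B+2N^*+\frac{2R_i^2}{\Lambda_T}\sum_t\theta_t.$$

So in all cases $\Lambda_T\le2\varepsilon+4B+4N^*+2R_i(\sum_t\theta_t)^{1/2}$, and

$$\mathbb E\Lambda_T\le C\big(\varepsilon+\varpi\sqrt T+R_i\sqrt Q\big).\tag{10}$$

**Combining the experts.** We mix two proposals $x_t',x_t''$ by optimistic gradient ascent on a weight in $[0,1]$. The gain is $\langle y_t,x_t'-x_t''\rangle$ and the hint is $\langle y_{t-1},x_t'-x_t''\rangle$. Their absolute difference $c_t$ is at most $|y_t-y_{t-1}|$. With step sizes $\gamma_t=(\varepsilon^2+\sum_{s<t}c_s^2)^{-1/2}$, the standard optimistic bound on the regret to either proposal is

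$$\frac1{2\gamma_T}+\sum_t\min\{\gamma_tc_t^2,c_t\}\le\frac1{2\gamma_T}+\sqrt2\sum_t\gamma_{t+1}c_t^2\le4(\varepsilon+B).$$

Arrange the mixers in a chain, in which mixer $i$ combines expert $i$ with the mixture of all later experts. Play the output of mixer 0. Its regret to expert $i$ is at most $4(i+1)(\varepsilon+B)$.

This overhead is absorbed by the other terms. We have $i+1\le CR_i/D$. Using the best point on each of $\min\{T,1+P_i/D\}$ blocks gives $\mathcal S(\mathcal U_{P_i})\ge c(R_i/D)\sqrt T\,\mathbb E|Z|$. Gaussian concentration gives $\varpi\le C\,\mathbb E|Z|$. Together with (9), (10) and (5), we obtain

$$\overline{\mathrm{Reg}}(\mathcal U_{P_i})\le C\big[\mathcal S(\mathcal U_{P_i})+R_i\sqrt Q+LR_i^2\big]-\tfrac L2\,\mathbb E\sum_td_t^2.$$

By (6), $Q\le2V+18L^2\mathbb E\sum_td_t^2$. The AM–GM inequality removes the movement terms at a cost of $CLR_i^2$.

For $P\ge D$, choose $i$ with $P\le P_i<2P$. Halving a sequence maps $\mathcal U_{P_i}$ into $\mathcal U_P$, so $\mathcal S(\mathcal U_{P_i})\le2\mathcal S(\mathcal U_P)$. ∎

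#### 4.4.2 Proof of Theorem 6

The first claim holds because $\delta$ and $U$ were drawn in advance in Section 3.6.2. For the others we use a Gaussian bridge. It lets nature know part of the future while the learner sees pure noise.

**Lemma 5.** *Partition $[T]$ into blocks of lengths $n_j$. Nature can draw independent $S_j'\sim N(0,2n_j\Gamma)$ before the game, and then generate $Y_1,\dots,Y_T$, so that:*

*(i) $Y_t$ is centered and independent of $Y_{1:t-1}$ and of the $S_j'$ of earlier blocks, jointly.*

*(ii) $\mathbb E[Y_t\mid S']=S_j'/(2n_j)$ for $t$ in block $j$.*

*(iii) Given $S'$ and $Y_{1:t-1}$, the vector $Y_t$ is Gaussian with covariance at most $\Gamma$. Its mean $b_t$ satisfies, with $b_0=0$,*

$$\mathbb E\|b_t\|^2\le\frac{\operatorname{tr}\Gamma}{n_j}\ \text{ in block }j,\qquad\mathbb E\sum_t\|b_t-b_{t-1}\|^2\le3\operatorname{tr}\Gamma\sum_j\frac1{n_j}.$$

**Proof.** Treat the blocks independently. For a block of length $n$, let $W_1,\dots,W_{2n}$ be i.i.d. from $\nu$, with sum $S'$. Nature draws $S'$ first. It then outputs $W_1,\dots,W_n$, each drawn from its conditional law. Properties (i) and (ii) are immediate.

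The conditional covariance of $W_i$ is $(1-\frac1{2n-i+1})\Gamma$. Its conditional mean satisfies

$$b_i=\frac{W_i+\dots+W_{2n}}{2n-i+1},\qquad b_{i+1}-b_i=-\frac{W_i-b_i}{2n-i}.$$

The steps inside the block contribute at most $\operatorname{tr}\Gamma/n$ in total. The first and last means each contribute at most $\operatorname{tr}\Gamma/n$ at the boundaries. ∎

By (iii), the noise $Y_t-b_t$ is dominated by $\nu$ in the convex order.

(a) Use $\lfloor T/n\rfloor$ blocks with lengths in $[n,2n)$, and let $f_t(x)=-\langle Y_t,x\rangle$. The budget is respected by (iii). The learner's expected loss is zero by (i).

Let a bar denote averaging within blocks. By (ii), the best comparator that depends only on $S'$ earns

$$\frac1{\sqrt2}\,\mathbb E\max_{u\in\mathcal U}\sum_t\langle\bar Z_t,u_t\rangle.$$

The partial sums $\Xi_t=\sum_{s\le t}(Z_s-\bar Z_s)$ are Gaussian with covariance at most $n\Gamma/2$, and $\Xi_T=0$. Summation by parts gives $\sum_t\langle Z_t-\bar Z_t,u_t\rangle\le P\max_t\|\Xi_t\|$. By Gaussian concentration,

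$$\mathbb E\max_t\|\Xi_t\|\le\sqrt{n\operatorname{tr}\Gamma/2}\,\big(1+\sqrt{2\ln T}\big)\le\sqrt{2n\operatorname{tr}\Gamma\,\ln(eT)}.$$

This proves (a).

(b) Use the blocks of Section 3.6.4, and the same $U$ and $v$ with $S_j'/\sqrt2$ in place of $S_j$. Play the losses (7). The budget used is at most $2(9\operatorname{tr}\Gamma+2\lambda^2D^2)$. By (i), the learner's expected loss is nonnegative. By (ii), the comparator earns the left side of (8) with its first term divided by $\sqrt2$. This is at least $\frac1{4\sqrt2}\sum_j\varphi(m_j)\ge\mathcal S/14$. ∎

#### 4.4.3 Proof of Theorem 7

Identify the coordinates with the leaves of a tree of depth $K$ in which every internal node has $N=2^K$ children. Apply Lemma 5 in $\mathbb R^N$, with identity covariance and $K$ equal blocks. Starting at the root, define a path that moves at step $j$ to the child with the largest coordinate of $S_j'$.

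In block $j$, the loss vector equals $-Y_{t,l}$ on the leaves below the $l$-th child of the current node, and zero elsewhere. The learner's expected loss is zero. The final leaf of the path earns at least $cK\sqrt{(T/K)\ln N}\ge c'K\sqrt T$ in expectation.

Now condition on $S'$, so that the path and the comparator are fixed. The noise is dominated by the law $\nu_{S'}$ of $\sum_{j,l}\gamma_{j,l}\mathbf 1_{j,l}$. Here the $\gamma_{j,l}$ are independent standard Gaussians, and $\mathbf 1_{j,l}$ indicates the leaves below the $l$-th child at step $j$.

Each coordinate of this vector is a partial sum of the variables on the path, plus at most one further variable. So the complexity of $\nu_{S'}$ satisfies

$$\mathcal S(\mathcal U_0)\le\sqrt T\big(2\sqrt K+\sqrt{2\ln(2NK)}\big)\le C\sqrt{KT}.$$

By Lemma 5(iii), the conditional budgets have mean $O(1/T)$ for fixed $K$. Apply the assumed guarantee given $S'$, and average over $S'$. This gives $c'K\sqrt T\le\rho\,(C\sqrt{KT}+o(1))$. Hence $\rho\ge c\sqrt K$ for large $T$. ∎

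## 5 Implications

Table 1 compares noise terms for convex losses and $\nu=N(0,\sigma^2I/d)$, which has total variance $\sigma^2$. In every row, the drift term is the same in the two bounds.

| Domain and comparators | Chen et al. (2023) | Minimax noise term $\mathcal S$ |
|---|---|---|
| $\ell_1$ ball, static | $\sigma\sqrt T$ | $\Theta\big(\sigma\sqrt{T\ln(2d)/d}\big)$ |
| $\ell_1$ ball, path length $2\le P\le T/\sqrt d$ | $\sigma\sqrt{PT}$ | $\tilde\Theta\big(\sigma d^{-1/4}\sqrt{PT}\big)$ |
| Euclidean ball, two values, $k\le d/\ln T$ switches | $\sigma\sqrt{kT}$ | $\Theta(\sigma\sqrt T)$ |

*Table 1. The notation $\tilde\Theta$ hides logarithms of $d$ and $T$.*

### 5.1 Noise with Bounded Variance

Take $\nu=\delta_0$, so that $\mathcal S=0$. Theorem 5 then gives the static and dynamic bounds of Chen et al. (2023, Theorems 1 and 7), without a bound on the gradients. Theorem 4, combined with their Lemma 5, gives their strongly convex rate.

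For general $\nu$, the OGD argument of Theorem 3(a) shows that $\mathcal S\le R\sqrt{T\,\mathbb E\|Z\|^2}$. So the noise term is never of larger order than their bound for noise of law $\nu$.

### 5.2 Recurring Regimes

Let $\mathcal X$ be the Euclidean unit ball. Let $\mathcal U$ consist of the sequences that take at most two values and switch at most $k$ times, where $1\le k\le\min\{T-1,\,d/\ln T\}$.

**Corollary 1.** *Let $\lambda=0$ and $\nu=N(0,\sigma^2I/d)$. The minimax regret is $\Theta(\sigma\sqrt T+\sqrt{kV})$, up to an additive $O(Lk)$. In contrast, for every norm on $\mathbb R^d$, there is a noise law whose variance in that norm is at most that of $\nu$ and which forces regret $\frac12\sigma\sqrt{kT}$.*

**Proof.** Fix a switching pattern. The maximum of $\sum_t\langle Z_t,u_t\rangle$ over the two values has mean at most $\sigma\sqrt{2T}$. It is a $\sigma\sqrt{T/d}$-Lipschitz function of a standard Gaussian vector. There are at most $T^k$ patterns, so

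$$\mathcal S\le\sigma\sqrt{2T}+\sigma\sqrt{2kT\ln T/d}\le3\sigma\sqrt T.$$

Constant sequences give $\mathcal S\ge c\sigma\sqrt T$. The construction in Theorem 3(a) uses only two values, so $\mathcal A(V)=\Theta(\sqrt{kV})$. Theorem 2 gives the first claim.

Given a norm $\|\cdot\|_\diamond$, averaging over $Z$ shows that some $z$ has $\|z\|=\sigma$ and $\|z\|_\diamond^2\le\mathbb E\|Z\|_\diamond^2$. Let the noise be uniform on $\{z,-z\}$. Use the better of $\pm z/\sigma$ on each of $k$ blocks. By Khintchine's inequality, this earns at least $\sigma k\sqrt{\lfloor T/k\rfloor/2}\ge\frac12\sigma\sqrt{kT}$. ∎

Thus any guarantee on $\mathbb E\max_{u\in\mathcal U}\mathrm{Reg}(u)$ that sees the noise only through its variance in some norm loses a factor of order $\sqrt k$ in the noise term. This factor can be as large as $\sqrt{d/\ln T}$.

### 5.3 The $\ell_1$ Ball

Let $\mathcal X$ be the $\ell_1$ ball and $\nu=N(0,\sigma^2I/d)$. For static regret, $\mathcal S=\sqrt T\,\mathbb E\|Z\|_\infty$, which gives the first row of Table 1.

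For dynamic regret, test with a multiple of $\operatorname{sign}(Z)$ for a lower bound on $\omega$, and use Hölder's inequality for an upper bound:

$$c\,\sigma\min\big\{r,\ d^{-1/2}\big\}\le\omega(r)\le\sigma\min\big\{r,\ \sqrt{2\ln(2d)/d}\big\}.$$

Up to logarithms, the maximum in Theorem 3(b) is attained at $k\approx P\sqrt d$. So for $2\le P\le T/\sqrt d$ and $T$ a power of two, the minimax dynamic regret is

$$\tilde\Theta\big(\sigma d^{-1/4}\sqrt{PT}\big)+\Theta\big(\sqrt{PV}\big)+O(LP).$$

## 6 Conclusion and Future Work

In the SEA model, facing noise and drift together costs no more, up to constants and a smoothness term, than facing each separately. The noise is paid for at its statistical complexity, which can be polynomially smaller than its variance suggests. The learner achieves this without ever telling the two apart.

Three questions remain open. We have not analyzed running time: for convex losses the potential is the expected value of a linear optimization over $\mathcal U$, while for $\lambda>0$ it is a dynamic program. We have not shown that the additive term $LR^2$ is necessary. Finally, our theorems do not cover exp-concave losses, whose curvature depends on the gradients themselves.
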